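# A Short Proof of the Utility Guarantees of the Low-Rank Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank mechanism (LRM) of Yuan et al. [2015] answers a batch of linear queries by perturbing $r$ intermediate queries and recombining the results. Its main theoretical guarantee converts a target accuracy into a sufficient privacy budget. We reprove this guarantee in a few lines, without the Erlang distribution or order statistics. For the maximum error under exact privacy, the original theorem is stated in terms of the workload rank $s\le r$, but is proved only in terms of $r$. We prove it as stated, with a smaller budget, by clipping the noise and taking a trace. For the total absolute error, we recover the bound in terms of $r$ and show that the printed version with $s$ is false. We also give short proofs of the guarantees under approximate privacy.

## 1. Introduction

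Differential privacy [Dwork et al. 2006] protects individuals by adding noise to query answers, at a scale set by a budget $\epsilon$. Analysts usually start from a tolerable error $\xi$ and a failure probability $\eta$, and need to know which budgets are sufficient. Yuan et al. [2015, Sections 4.2 and 6.2] answer this question for LRM. Their utility theorem is the theoretical result announced in their abstract and introduction, and we take it as their main theorem.

Two dimensions appear in the answer. Consider the batch

$$q_1=x_1-x_3,\qquad q_2=x_2-x_1,\qquad q_3=x_3-x_2. \tag{1}$$

The queries sum to zero, so the rank is $s=2$. Nevertheless, the best decomposition under exact privacy perturbs all $r=3$ counts, as Appendix A shows. A bound in terms of $s$ therefore says more than a bound in terms of $r$, even for optimal decompositions.

The original proof determines the exact distributions of the sum and the maximum of $r$ exponential variables, and then computes their moment generating functions. Neither distribution is needed. The sum is handled by a single one-dimensional integral. For the maximum error, we clip every noise variable at a common level, and observe that the excesses enter all the answers through one set of weights, whose total is at most $s$.

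Table I summarizes the outcome. We depart from the printed statements only where they are false or undefined, and Appendix A justifies each departure.

*Table I. The four utility guarantees.*

| Noise, norm | Printed statement | Original derivation | This paper |
|---|---|---|---|
| Laplace, $\mathcal L_1$ | with $s$ | with $r$ | with $r$; false with $s$ |
| Laplace, $\mathcal L_\infty$ | with $s$ | with $r$ | with $s$, and a smaller budget |
| Gaussian, $\mathcal L_2$ | with $r$ | with $r$ | with $s$ |
| Gaussian, $\mathcal L_\infty$ | with $-3\ln3$ | with $+3\ln3$ | $+$ for all $r$; $-$ for $r\ge3$ |

Section 2 discusses earlier arguments, and Section 3 fixes notation. Section 4 contains the whole proof under exact privacy. Section 5 treats approximate privacy, and Section 6 concludes. The appendices, which these proofs do not use, contain the counterexamples and a short proof of the asymptotic error bounds under exact privacy. We do not revisit the convergence of the numerical solver.

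## 2. Related Work

Section 2.1 covers accuracy analyses of private mechanisms. Section 2.2 credits the ingredients of our proofs.

### 2.1 Matrix Mechanism and Low-Rank Mechanism

Li et al. [2010] introduce the matrix mechanism, which answers a workload through a second set of queries. Yuan et al. [2012; 2015] cast the choice of these queries as a matrix decomposition. Our references to their statements follow the arXiv version of the 2015 paper.

The simplest earlier route to a maximum-error guarantee that we know is the union bound, as in Dwork and Roth [2014, Theorem 3.8]. Applied to the noise variables it costs $\ln r$, and applied to the $m$ queries it costs $\ln m$. Both can exceed $\ln s$, so neither yields the theorem as stated. We are not aware of an earlier proof of the version with the rank.

### 2.2 Probabilistic and Algebraic Tools

Bounding a maximum by a level plus the sum of the excesses over that level is a device of Lai and Robbins [1976]. The weight bound (3) below is a form of the known fact that the $\mathcal L_1$ sensitivities of an $s$-dimensional subspace sum to at most $s$. That fact is usually derived from Auerbach bases or Lewis weights; see, e.g., Musco et al. [2022, Appendix B]. We prove it directly, by the familiar comparison of trace with rank.

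Our $\mathcal L_1$ and $\mathcal L_2$ estimates are the standard Chernoff bound, with the parameters chosen by Yuan et al. The Gaussian $\mathcal L_\infty$ estimate is a union bound. What we add is the combination of clipping with the weight bound, together with the counterexamples.

## 3. Preliminaries

A database is a vector $D$ of $n$ non-negative integer counts. Two databases are *neighbors* if they are at $\mathcal L_1$ distance one. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr(M(D)\in E)\le e^\epsilon\Pr(M(D')\in E)+\delta$$

for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is $\epsilon$-differential privacy.

A *workload* is a matrix $W\in\mathbb R^{m\times n}$ of rank $s\ge1$. Fix $\xi>0$ and $0<\eta<1$. Following Blum et al. [2008], $M$ is *$(\xi,\eta)$-useful* under a norm if

$$\Pr(\|M(D)-WD\|\ge\xi)\le\eta .$$

We write $\|B\|_F$ for the Frobenius norm and $|||B|||_p$ for the operator norm induced by $\|\cdot\|_p$. Thus $|||B|||_1$ and $|||B|||_\infty$ are the largest absolute column sum and row sum, respectively. Finally, $x_+=\max(x,0)$.

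## 4. Workload Decomposition

Section 4.1 recalls the mechanism, and Section 4.2 proves the main theorem.

### 4.1 Optimization Program Formulation

Let $W=BL$ with $B\in\mathbb R^{m\times r}$ and $L\in\mathbb R^{r\times n}$, and let $\Delta(L)$ be the largest $\mathcal L_1$ norm of a column of $L$. LRM outputs

$$B\Big(LD+\frac{\Delta(L)}{\epsilon}Z\Big),$$

where $Z_1,\dots,Z_r$ are independent with density $\frac12e^{-|z|}$. Its expected squared error is $2\|B\|_F^2\Delta(L)^2/\epsilon^2$, which is unchanged when $(B,L)$ is replaced by $(cB,L/c)$. Hence, for a given $r$, this error is minimized by the solutions of

$$\min_{B,L}\ \|B\|_F^2\qquad\text{s.t.}\quad W=BL,\quad \Delta(L)\le1. \tag{2}$$

We call these solutions *optimal*. By the same rescaling they have $\Delta(L)=1$, so the error vector is $BZ/\epsilon$.

An optimal $B$ has rank $s$. Indeed, projecting its columns orthogonally onto the column space of $W$ preserves $W=BL$, and would shorten any column outside that space.

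### 4.2 Utility Analysis and Budget Selection

The analysis needs one lemma.

**Lemma 4.1. Clipping.** *Let $B$ have rank $s\ge1$, let $Z_1,\dots,Z_r$ be identically distributed, and let $a\ge0$. Then*

$$\Pr\big(\|BZ\|_\infty\ge(a+1)\,|||B|||_\infty\big)\le s\,\mathbb E(|Z_1|-a)_+ .$$

*Proof.* Scale $B$ so that $|||B|||_\infty=1$, and let $w_i=\max_k|B_{ki}|$. Form an $r\times r$ matrix $C$ whose $i$-th row is plus or minus a row of $B$, chosen so that $C_{ii}=w_i$. Counted with multiplicity, $C$ has at most $s$ non-zero eigenvalues, each of modulus at most $|||C|||_\infty\le1$. Therefore

$$\sum_i w_i=\operatorname{tr}C\le s. \tag{3}$$

Since $|Z_i|\le a+(|Z_i|-a)_+$, we have

$$\|BZ\|_\infty\le a+\sum_i w_i\,(|Z_i|-a)_+ .$$

By Markov's inequality and (3), the last sum reaches $1$ with probability at most $s\,\mathbb E(|Z_1|-a)_+$. ∎

**Theorem 4.2. Utility under exact privacy.** *For every database, LRM with an optimal decomposition is $(\xi,\eta)$-useful*

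*(i) under $\|\cdot\|_1$, whenever $\epsilon\ge2\,|||B|||_1\,(r\ln2-\ln\eta)/\xi$;*

*(ii) under $\|\cdot\|_\infty$, whenever*

$$\epsilon\ge2\,|||B|||_\infty\Big(\sum_{i=1}^s\ln\frac{i}{i-0.5}-\ln\eta\Big)\Big/\xi ,$$

*and in fact whenever $\epsilon\ge|||B|||_\infty\,\big(1+\ln(s/\eta)\big)/\xi$.*

*Proof.* (i) We have $\mathbb E e^{|Z_i|/2}=\int_0^\infty e^{-z/2}dz=2$. With $t=\epsilon\xi/|||B|||_1$, independence and Markov's inequality give

$$\Pr(\|BZ\|_1\ge\epsilon\xi)\le\Pr\Big(\prod_i e^{|Z_i|/2}\ge e^{t/2}\Big)\le2^re^{-t/2}\le\eta .$$

(ii) We have $\mathbb E(|Z_1|-a)_+=e^{-a}$. So Lemma 4.1 with $a=\ln(s/\eta)$ shows that the second condition suffices. The first condition implies the second, by the classical estimate

$$\prod_{i=1}^s\Big(\frac{2i}{2i-1}\Big)^2\ge\prod_{i=1}^s\frac{3i+1}{3i-2}=3s+1>es .$$

This holds factor by factor, since $4i^2(3i-2)-(2i-1)^2(3i+1)=i-1\ge0$. ∎

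## 5. LRM under $(\epsilon,\delta)$-Differential Privacy

Section 5.1 specifies the Gaussian variant, and Section 5.2 derives its guarantees.

### 5.1 Workload Decomposition

In Program (2), the columns of $L$ are now constrained in $\mathcal L_2$ norm. As before, an optimal $L$ has largest column norm $1$, and an optimal $B$ has rank $s$. The error vector is $\sigma BZ$, where $Z$ is standard Gaussian and

$$\sigma=\sqrt{2\ln(2/\delta)}\,/\,\epsilon .$$

This is the scale used in the utility proof of Yuan et al. [2015], and also in Yuan et al. [2016]. The 2015 paper defines the mechanism with twice this scale. Under that definition, the thresholds below are doubled.

### 5.2 Utility Analysis and Budget Selection

**Theorem 5.1. Utility under approximate privacy.** *For every database, LRM with an optimal decomposition is $(\xi,\eta)$-useful*

*(i) under $\|\cdot\|_2$, whenever $\epsilon\ge\sqrt{6\ln(2/\delta)\,(\frac s2\ln3-\ln\eta)}\;|||B|||_2/\xi$, and hence also with $r$ in place of $s$;*

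*(ii) under $\|\cdot\|_\infty$, whenever $\epsilon\ge\sqrt{(6\ln r\pm3\ln3)\ln(2/\delta)/\eta}\;|||B|||_\infty/\xi$, where the plus sign is always allowed and the minus sign is allowed for $r\ge3$.*

*Proof.* (i) Let $Y$ be the projection of $Z$ onto the row space of $B$. It is standard Gaussian in $s$ dimensions, and $BZ=BY$. Put $t=\xi/(\sigma|||B|||_2)$. Since $\mathbb E e^{Z_1^2/3}=\sqrt3$, the failure probability is at most

$$\Pr(\|Y\|_2\ge t)\le3^{s/2}e^{-t^2/3}\le\eta .$$

(ii) Put $c=3\ln r\pm\frac32\ln3$ and $t=\sqrt{c/\eta}$, so that $\xi\ge t\sigma|||B|||_\infty$. In all allowed cases, $c>3/2$ and $r^2e^{-c}\le\sqrt3$. We use the tail bound $\Pr(|Z_1|\ge t)\le\sqrt{2/\pi}\,e^{-t^2/2}/t$. Since $t\ge\sqrt c$ and $te^{-t^2/2}$ decreases for $t\ge1$,

$$t^2\Pr(\|Z\|_\infty\ge t)\le\sqrt{2/\pi}\;r\,t\,e^{-t^2/2}\le\sqrt{2c\,r^2e^{-c}/\pi}\le\sqrt{2\sqrt3\,c/\pi}\le c .$$

The failure probability is thus at most $c/t^2=\eta$. ∎

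## 6. Conclusions and Future Work

Under exact privacy, the utility theorem of LRM follows from Markov's inequality and a trace bound, and its maximum-error guarantee does hold in terms of the rank. Under approximate privacy, elementary Gaussian estimates suffice. We leave open whether Theorem 4.2(i) holds with $Ks$ in place of $r$ for some absolute constant $K$. Appendix A rules out $K=1$.

## Appendix A. Necessity of the Corrections

### A.1 Counterexample under $\epsilon$-Differential Privacy

We take many disjoint copies of the batch (1). A fact from plane geometry identifies the optimal decompositions.

**Lemma A.1.** *Let $H$ be a regular hexagon of circumradius $1$, centered at the origin of a plane. If finitely many vectors $b_i$ in that plane satisfy $K=\operatorname{conv}\{\pm b_i\}\supseteq H$, then $\sum_i\|b_i\|_2^2\ge3$. In case of equality, the non-zero $b_i$ are exactly three vertices of $H$, one from each opposite pair.*

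*Proof.* Reindex so that the $2N$ vertices of $K$ are $\pm b_1,\dots,\pm b_N$.

Suppose $N\ge4$. No point of the closed disc inscribed in $H$ is extreme in $H$, so none is a vertex of $K$. Each vertex therefore has squared length above $3/4$, and the sum exceeds $3$.

Suppose $N=2$. Both heights of the parallelogram $K$ are at least $\sqrt3$, so its area is at least $3$. Equality is impossible, because $H$ does not have width $\sqrt3$ in two perpendicular directions. Hence $\|b_1\|_2^2+\|b_2\|_2^2\ge2|\det(b_1,b_2)|=\operatorname{area}K>3$.

Suppose $N=3$. Choose signs so that $b_1,b_2,b_3$ are alternate vertices of $K$. Their triangle has half the area of $K$, hence area at least $3\sqrt3/4$. Weitzenböck's inequality says that the squared sides of a triangle sum to at least $4\sqrt3$ times its area. Thus

$$3\sum_{i\le3}\|b_i\|_2^2\ge\sum_{i<j\le3}\|b_i-b_j\|_2^2\ge9 .$$

Equality in the lemma forces $\operatorname{area}K=\operatorname{area}H$, so $K=H$, and it forces $b_i=0$ for $i>3$. ∎

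**Theorem A.2. The rank cannot replace $r$ in Theorem 4.2(i).** *Let $W$ be block diagonal with $k$ copies of the workload (1), so that $s=2k$, and let $r=3k$. For every sufficiently large $k$ there is an $\eta\in(0,1)$ such that no optimal decomposition is $(\xi,\eta)$-useful under $\|\cdot\|_1$ at $\epsilon=2|||B|||_1(s\ln2-\ln\eta)/\xi$.*

*Proof.* The columns of each block, with their negatives, are the vertices of a regular hexagon of circumradius $\sqrt2$. These hexagons lie in mutually orthogonal planes, with orthogonal projections $P_1,\dots,P_k$. Let $(B,L)$ be optimal, and let $b_i$ be the columns of $B$. The $a$-th hexagon lies in $\operatorname{conv}\{\pm P_ab_i\}$, and $(W,I)$ is feasible. Lemma A.1 therefore gives

$$6k=\|W\|_F^2\ge\|B\|_F^2\ge\sum_{a,i}\|P_ab_i\|_2^2\ge6k ,$$

so its equality case holds in every plane.

Let $w$ be the $j$-th column of $W$, lying in block $a$. Then $2=\sum_iL_{ij}\langle w,P_ab_i\rangle$. Exactly one of these inner products is $\pm2$, and the others have absolute value at most $1$. Since $\sum_i|L_{ij}|\le1$, it follows that $w=\pm b_i$ for some $i$. Thus $B$ equals $W$ up to the order and signs of its columns.

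Consequently, $\|BZ\|_1/|||B|||_1$ is a sum $S$ of $k$ independent copies of

$$R=\max(Z_1,Z_2,Z_3)-\min(Z_1,Z_2,Z_3).$$

Let $g(y)=\mathbb E[e^{Z_1/2}\mathbf 1_{Z_1>y}]$. For $y\ge0$ we have $g(y)=e^{-y/2}$ and $g(-y)=(4-e^{-3y/2})/3$. Conditioning on the middle value in each of the six orderings gives

$$\mathbb E e^{R/2}=6\int_0^\infty e^{-y}g(y)g(-y)\,dy=\frac{14}3>4 .$$

Suppose that usefulness held for every $\eta$. Then $V=4^{-k}e^{S/2}$ would satisfy $\Pr(V\ge u)\le1/u$ for all $u>1$. Integrating, for $0<p<1$,

$$\Big(\mathbb E\big(e^{R/2}/4\big)^p\Big)^k=\mathbb EV^p\le\frac1{1-p}.$$

The base on the left tends to $7/6$ as $p\uparrow1$. Fix $p$ so that it exceeds $1$. The inequality then fails for all large $k$. ∎

### A.2 Counterexamples under $(\epsilon,\delta)$-Differential Privacy

For $W=I_r$, the decomposition $B=L=I_r$ is optimal, since every feasible pair satisfies $r=\operatorname{tr}(BL)\le\sqrt r\,\|B\|_F$.

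The minus sign in Theorem 5.1(ii) requires $r\ge3$. For $r=1$ the radicand is negative. For $r=2$, take $\eta=3\ln2-\frac32\ln3<0.44$. The failure probability at the threshold is then $1-\Pr(|Z_1|<1)^2>0.53$.

The printed thresholds also cannot be kept if the noise scale is $2\sigma$. For $r=1$, the failure probability at the threshold of part (i) would be $\Pr\big(Z_1^2\ge\frac34\ln(\sqrt3/\eta)\big)=\eta^{3/8+o(1)}$ as $\eta\to0$, which exceeds $\eta$.

## Appendix B. Asymptotic Error Bounds for LRM

Let $\lambda_1\ge\dots\ge\lambda_s>0$ be the singular values of $W$, and let $\kappa=\lambda_1/\lambda_s$. The decomposition $(W,I)$ has expected squared error $2\sum_i\lambda_i^2/\epsilon^2$. Yuan et al. [2015, Appendix B.1] show that this upper bound is within a factor $O(\kappa^2n/s)$ of a lower bound for all mechanisms, using the volume bound of Hardt and Talwar [2010].

Lower bounds in terms of $\sum_i\lambda_i$ are also known. Li and Miklau [2013] prove one for matrix mechanisms. Henzinger et al. [2023] reach general mechanisms through results of Edmonds et al. [2020] and Bhaskara et al. [2012]. The hypercube method of Assouad [1983] avoids all of these tools.

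**Theorem B.1. Error lower bound.** *For $0<\epsilon\le1$, every $\epsilon$-differentially private mechanism $M$ has a database $D$ with*

$$\mathbb E\|M(D)-WD\|_2^2\ge\frac{(\sum_i\lambda_i)^2}{4e\,n\,\epsilon^2}.$$

*Hence the ratio of the upper bound to the lower bound is at most $8e\,\kappa n/s$.*

*Proof.* Take the thin singular value decomposition $W=U\Sigma V$. Put $O=(UV)^T$ and $A=OW$, so that $|||O|||_2=1$ and $\operatorname{tr}A=\sum_i\lambda_i$. Let $q=\lceil1/\epsilon\rceil$, and draw $D$ uniformly from $\{0,q\}^n$.

Fix $j$, and pair the databases that differ only in coordinate $j$. Within a pair, the two values $\alpha,\alpha'$ of $(AD)_j$ differ by $qA_{jj}$. By privacy, the two distributions of $y=(OM(D))_j$ agree within a factor $e^{q\epsilon}$. Since $(y-\alpha)^2+(y-\alpha')^2\ge q^2A_{jj}^2/2$ and $1\le q\epsilon\le2$,

$$\mathbb E\big(y-(AD)_j\big)^2\ge\frac{e^{-q\epsilon}q^2A_{jj}^2}{4}\ge\frac{A_{jj}^2}{4e\,\epsilon^2}.$$

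Sum over $j$, and use $|||O|||_2=1$ and $\sum_jA_{jj}^2\ge(\operatorname{tr}A)^2/n$. This proves the bound on average over $D$, and hence for some $D$. The ratio follows from $\sum_i\lambda_i^2\le\lambda_1\sum_i\lambda_i$ and $\sum_i\lambda_i\ge s\lambda_s$. ∎

An upper limit on $\epsilon$, left implicit in the original statement, is necessary: for a single count, two-sided geometric noise has variance $O(e^{-\epsilon})$ as $\epsilon\to\infty$.
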